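# Real combinations of N translates in a disc are determined by 2N Fourier samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider real linear combinations of at most $N$ translates of a known low-pass function, with unknown shifts in a known ball. In the plane, Plonka and Wischerhoff recovered such functions from $3N+1$ adaptively chosen Fourier samples, provided that the coefficients are positive. We show that $2N$ predetermined samples determine the function, for coefficients of arbitrary sign. The samples are equidistant on a half circle whose radius does not depend on $N$. This number is optimal for every $N$: no $2N-1$ predetermined samples suffice, even for positive coefficients. For positive coefficients we also construct an adaptive scheme in $\mathbb R^d$ with at most $N+(d-1)\lceil N/2\rceil+d$ samples, while every deterministic adaptive scheme needs at least $(d+1)N/2$. All results concern exact data.

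**Key words.** sparse Fourier reconstruction, Prony method, exponential sums, nodal domains, Borsuk–Ulam theorem

**AMS Subject classifications.** 42B10, 41A63, 35J05, 65T40, 94A12

## 1 Introduction

A function that depends on few parameters can often be identified from few values of its Fourier transform, see [20]. A basic model is

$$f(\mathbf x)=\sum_{j=1}^{n}c_j\,\Phi(\mathbf x-\mathbf v_j),\qquad \mathbf x\in\mathbb R^d,\quad 1\le n\le N. \tag{1.1}$$

Here $\Phi$ is known, while the real coefficients $c_j$ and the shifts $\mathbf v_j$ with $\|\mathbf v_j\|_2<R$ are unknown. For $d=1$, the Prony method finds $f$ from $N+1$ Fourier samples. We are interested in the smallest possible number of samples for $d\ge2$.

Plonka and Wischerhoff [17, Theorem 4.3] proved that for $d=2$ and $c_j>0$ it suffices to take $3N+1$ samples on three lines through the origin. Their scheme is adaptive, since the third line is selected after the first two have been evaluated. They conjectured that $4N+1$ samples on four predetermined lines would also suffice. This was disproved by Diederichs and Iske [6]. Other methods based on lines can be found in [7, 18]. Cuyt and Lee [4] recover complex exponential sums from $(d+1)N$ samples if the projections of the frequencies onto a first direction are distinct, and they take further samples adaptively otherwise.

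Predetermined sets that work for all $f$ are known from multivariate Prony methods, see [13]. Sauer [19] and Diederichs, Kolountzakis and Papageorgiou [8] obtained explicit sets of $\mathcal O(N\log^{d-1}N)$ lattice points. If the sampling points need not lie on a lattice, the finite witness theorem of Amir et al. [1], applied to the sine function, shows that almost every set of $2(d+1)N+1$ points works. In the plane this gives $6N+1$ samples, whereas counting parameters gives the lower bound $3N/2$. We are not aware of better published bounds for predetermined samples.

Here we close this gap in the plane. If $hR\le\frac12$ and $\widehat\Phi$ has no zero on the circle of radius $h$, then $f$ is determined by the $2N$ samples

$$\widehat f\Big(h\cos\frac{\pi\ell}{2N},\,h\sin\frac{\pi\ell}{2N}\Big),\qquad \ell=0,\dots,2N-1,$$

see Theorem 3.4. No smaller predetermined set has this property, see Theorem 3.7. Thus the number $3N+1$ in [17] drops to $2N$, and neither adaptivity nor positivity is required. No separation or genericity of the shifts is assumed. Theorem 3.4 is a uniqueness theorem. We complement it by a Prony iteration, whose convergence we prove for radii $h$ below a bound depending on $f$.

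We also treat the setting of [17] itself, with positive coefficients and adaptive samples. There the optimal number of samples in the plane lies between $\lceil3N/2\rceil$ and $\lceil3N/2\rceil+2$, and in $\mathbb R^d$ it is $(d+1)N/2+\mathcal O(d)$. The proof of this upper bound is constructive for every $f$ in the class.

Section 2 fixes the notation and recalls two forms of the Prony method. Section 3 deals with predetermined samples. After two lemmas on sign changes in Subsection 3.1, we prove uniqueness in Subsection 3.2 and optimality in Subsection 3.3, and we describe the iteration in Subsection 3.4. Section 4 contains the adaptive scheme and the corresponding lower bound.

## 2 The Prony method

Throughout, $\Phi\in C(\mathbb R^d)\cap L^1(\mathbb R^d)$ is real and not identically zero, and $\widehat f(\boldsymbol\omega)=\int f(\mathbf x)\,\mathrm e^{-\mathrm i\boldsymbol\omega\cdot\mathbf x}\,\mathrm d\mathbf x$. Let $\mathcal F_N(R)$ be the set of all functions (1.1) with $c_j\in\mathbb R\setminus\{0\}$ and distinct shifts satisfying $\|\mathbf v_j\|_2<R$. The subset with all $c_j>0$ is denoted by $\mathcal F_N^+(R)$. For the measure $\mu=\sum_jc_j\delta_{\mathbf v_j}$ we have

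$$\widehat f=\widehat\Phi\,\widehat\mu,\qquad \widehat\mu(\boldsymbol\omega)=\sum_{j=1}^nc_j\,\mathrm e^{-\mathrm i\boldsymbol\omega\cdot\mathbf v_j},\qquad \widehat\mu(-\boldsymbol\omega)=\overline{\widehat\mu(\boldsymbol\omega)}. \tag{2.1}$$

Wherever $\widehat\Phi\neq0$, a sample of $\widehat f$ provides a sample of $\widehat\mu$. Since $\widehat\mu$ is analytic and $\widehat\Phi\ne0$ on some open set, different measures give different functions.

The first form of the Prony method concerns positive measures on the line, cf. [17, Section 2].

**Lemma 2.1** *Let $\nu=\sum_{j=1}^nc_j\delta_{y_j}$ with $c_j>0$ and distinct $y_j\in\mathbb R$, and let $h>0$ satisfy $h|y_j|<\pi$ for all $j$. Then the values $\widehat\nu(\ell h)$, $\ell=0,\dots,r$, decide whether $n\le r$. If $n\le r$, they determine $\nu$.*

**Proof:** By conjugate symmetry, the data give the Toeplitz matrix

$$\big(\widehat\nu((\ell-m)h)\big)_{m,\ell=0}^r=\mathbf V^*\operatorname{diag}(c_1,\dots,c_n)\mathbf V,\qquad \mathbf V:=\big(\mathrm e^{-\mathrm i\ell hy_j}\big)_{j=1,\ \ell=0}^{n,\ r}.$$

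As all $c_j$ are positive, it has the same kernel as $\mathbf V$. Its rank is therefore $\min\{n,r+1\}$. For $r=n$, the kernel is spanned by the coefficient vector of $\prod_j(z-\mathrm e^{-\mathrm ihy_j})$. The zeros of this polynomial give the $y_j$, and a Vandermonde system gives the $c_j$. ∎

The second form concerns complex nodes. For $\mathbf c,\mathbf z\in\mathbb C^N$ let

$$\mathcal M(\mathbf c,\mathbf z):=(\gamma_m)_{m=0}^{2N-1},\qquad \gamma_m:=\sum_{j=1}^Nc_jz_j^m. \tag{2.2}$$

Suppose that the $z_j$ are distinct and all $c_j\ne0$. Then the Hankel matrix $(\gamma_{m+\ell})_{m,\ell=0}^{N-1}$ is invertible. The coefficients of $\prod_j(z-z_j)=z^N+\sum_{\ell<N}\lambda_\ell z^\ell$ solve

$$\sum_{\ell=0}^{N-1}\gamma_{m+\ell}\lambda_\ell=-\gamma_{m+N},\qquad m=0,\dots,N-1.$$

So we obtain the pairs $(c_j,z_j)$ up to their order. The Jacobian of $\mathcal M$ at such a point is a confluent Vandermonde matrix with columns scaled by non-zero factors. Hence $\mathcal M$ has a smooth local inverse $\mathcal P$, which is evaluated by the procedure just described.

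## 3 Predetermined samples

In this section $d=2$, except in Theorem 3.7, and we identify $\mathbb R^2$ with $\mathbb C$.

The moments (2.2) are a classical tool for locating point sources in the plane, see e.g. [9]. Fourier samples on a small circle approximate these moments. This alone does not prove uniqueness, because the inversion of (2.2) is arbitrarily ill-conditioned for clustered nodes. Instead, we use that all plane waves with frequencies on one circle solve the same Helmholtz equation.

### 3.1 Sign changes

We need the following facts on the Bessel functions $J_n$ and $Y_n$, see [16, Chapter 10]. We have $J_{-n}=(-1)^nJ_n$ and $Y_{-n}=(-1)^nY_n$, and $Y_0(x)\to-\infty$ as $x\to0^+$. Further,

$$|J_n(x)|\le\frac{(x/2)^n}{n!}\quad(n\ge0,\ x\ge0),\qquad J_n(t)Y_n'(t)-J_n'(t)Y_n(t)=\frac2{\pi t}. \tag{3.1}$$

For fixed $t>0$ and $n\to\infty$, we have $J_n(t)\sim(t/2)^n/n!$ and $Y_n(t)\sim-(n-1)!\,(2/t)^n/\pi$.

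We call $t>0$ *admissible* if $J_n(t)\ne0$ for all $n$. This excludes only countably many values. For admissible $t$,

$$\eta(t):=\inf_{n\ge0}\ |J_n(t)|\,n!\,(2/t)^n>0. \tag{3.2}$$

The alternating power series of $J_n$ shows that $t=\frac12$ is admissible, with $\eta(\frac12)\ge\frac{15}{16}$.

The first lemma replaces a measure with few atoms by a function on the circle with few sign changes. Combining a count of nodal domains with planar topology is a technique familiar from bounds on eigenvalue multiplicities, see [2].

**Lemma 3.1** *Let $t$ be admissible and $k\ge1$. Let $z_j=r_j\mathrm e^{\mathrm i\varphi_j}$, $j=1,\dots,k$, be distinct points of the open unit disc $\mathbb D$, and let $c_j\in\mathbb R\setminus\{0\}$. Put*

$$b_n:=\sum_{j=1}^kc_j\frac{J_n(tr_j)}{J_n(t)}\,\mathrm e^{-\mathrm in\varphi_j},\qquad b(\varphi):=\sum_{n\in\mathbb Z}b_n\mathrm e^{\mathrm in\varphi}. \tag{3.3}$$

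*Then $b$ is real-valued, analytic and not identically zero. It has at most $2(k+\lfloor t^2/4\rfloor-1)$ sign changes per period.*

**Proof:** Fix $\varrho$ with $\max_jr_j<\varrho<1$. By (3.1) and (3.2) we have $b_n=\mathcal O(\varrho^{|n|})$. Since also $b_{-n}=\overline{b_n}$, the function $b$ is real-valued and analytic.

For $z=r\mathrm e^{\mathrm i\varphi}$ define

$$u(z):=-\frac\pi2\sum_{j=1}^kc_jY_0(t|z-z_j|)+\frac\pi2\sum_{n\in\mathbb Z}b_nY_n(t)J_n(tr)\,\mathrm e^{\mathrm in\varphi}.$$

The terms of the series are $\mathcal O((\varrho r)^{|n|})$, so it converges locally uniformly for $r<1/\varrho$. Each term solves $\Delta u+t^2u=0$. Hence $u$ is a real-valued analytic solution of this equation in $\{|z|<1/\varrho\}\setminus\{z_1,\dots,z_k\}$. Setting $u(z_j):=\operatorname{sign}(c_j)\cdot\infty$ makes $u$ continuous with values in $[-\infty,\infty]$.

Graf's addition formula states that

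$$Y_0(t|z-z_j|)=\sum_{n\in\mathbb Z}Y_n(tr)J_n(tr_j)\,\mathrm e^{\mathrm in(\varphi-\varphi_j)},\qquad r>r_j.$$

For $\varrho<r<1/\varrho$ it gives

$$u(z)=\frac\pi2\sum_{n\in\mathbb Z}b_n\big(Y_n(t)J_n(tr)-J_n(t)Y_n(tr)\big)\mathrm e^{\mathrm in\varphi}. \tag{3.4}$$

Using the Wronskian in (3.1), we find

$$u(\mathrm e^{\mathrm i\varphi})=0,\qquad \partial_ru(\mathrm e^{\mathrm i\varphi})=-b(\varphi). \tag{3.5}$$

If $b\equiv0$, then $u$ vanishes on an annulus by (3.4). By analyticity it then vanishes on $\mathbb D\setminus\{z_1,\dots,z_k\}$, contradicting the singularity at $z_1$. Thus $b\not\equiv0$.

Next we count the nodal domains, i.e., the components of $\{z\in\mathbb D:u(z)\ne0\}$. At most $k$ of them contain a point $z_j$. Let $D$ be any other one. Each $z_j$ is an interior point of a nodal domain, so $\overline D$ contains no $z_j$. Thus $u$ is smooth near $\overline D$, and it vanishes on $\partial D$. It follows that $u\in H_0^1(D)$, and testing the equation with $u$ gives $\int_D|\nabla u|^2=t^2\int_Du^2$.

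The Faber–Krahn inequality, see [12, Section 3.2], states that

$$\int_D|\nabla u|^2\ge\frac{\pi j_{0,1}^2}{|D|}\int_Du^2$$

for bounded open $D\subset\mathbb R^2$ and $u\in H^1_0(D)$. Here $j_{0,1}>2$ is the first positive zero of $J_0$. Hence $|D|>4\pi/t^2$. Since $|\mathbb D|=\pi$, there are at most $k+\lfloor t^2/4\rfloor$ nodal domains in total.

Now let $b$ have $2q\geq2$ sign changes. Choose $0\le\theta_1<\dots<\theta_{2q}<2\pi$ at which $b$ takes non-zero values of alternating sign. By (3.5), the points $r\mathrm e^{\mathrm i\theta_\ell}$ with $r<1$ close to $1$ lie in one nodal domain $D_\ell$, on which $u$ has the sign of $b(\theta_\ell)$.

In the word $D_1D_2\cdots D_{2q}$, adjacent letters are different. Moreover, there is no subsequence $D,D',D,D'$ with $D\ne D'$. Otherwise two disjoint arcs in $\overline{\mathbb D}$ would join two interlacing pairs of boundary points, contrary to the Jordan curve theorem.

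A non-empty word with these two properties and $L$ different letters has length at most $2L-1$, see [5]. We recall the induction on the length. If the first letter does not recur, delete it. Otherwise write the word as $D\,W_1W_2$, where $W_2$ starts with the second occurrence of $D$. Then $W_1$ is non-empty and has no letter in common with $W_2$. If $W_1$ and $W_2$ have $L_1$ and $L_2$ different letters, the length is at most $1+(2L_1-1)+(2L_2-1)=2L-1$.

We conclude that $q\le L-1\le k+\lfloor t^2/4\rfloor-1$. ∎

The second lemma shows that the low Fourier coefficients of such a function control all the others. Estimates of this type go back to Goodman and Robertson [10].

**Lemma 3.2** *Let $p\ge1$, and let $b(\varphi)=\sum_nb_n\mathrm e^{\mathrm in\varphi}\not\equiv0$ be real-valued and analytic, with at most $2p$ sign changes per period. Then*

$$B:=\sum_{|m|\le p}\binom{2p}{p-|m|}|b_m|>0,\qquad\text{and}\qquad|b_{\pm(p+s)}|\le2\binom{2p+s}{s}B\quad\text{for all }s\ge0.$$

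**Proof:** List the points of sign change, and append the point $0$ an even number of times to obtain $\alpha_1,\dots,\alpha_{2p}$. Put $w_\ell:=\mathrm e^{\mathrm i\alpha_\ell}$. Let $E_j$ and $H_j$ be the elementary and the complete homogeneous symmetric polynomials of degree $j$ in $w_1,\dots,w_{2p}$. They are sums of $\binom{2p}j$ and $\binom{2p+j-1}j$ unimodular terms, respectively. Let

$$Q(w):=\prod_{\ell=1}^{2p}(w-w_\ell)=\sum_{j=0}^{2p}(-1)^jE_jw^{2p-j}.$$

Up to a unimodular constant, $\mathrm e^{-\mathrm ip\varphi}Q(\mathrm e^{\mathrm i\varphi})$ equals $\prod_\ell2\sin\frac{\varphi-\alpha_\ell}2$. This product changes sign exactly where $b$ does. Therefore

$$0<\frac1{2\pi}\int_0^{2\pi}|Q(\mathrm e^{\mathrm i\varphi})b(\varphi)|\,\mathrm d\varphi=\Big|\frac1{2\pi}\int_0^{2\pi}\mathrm e^{-\mathrm ip\varphi}Q(\mathrm e^{\mathrm i\varphi})b(\varphi)\,\mathrm d\varphi\Big|\le B. \tag{3.6}$$

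Using $\sum_{\ell=0}^a(-1)^\ell E_\ell H_{a-\ell}=0$ for $a\ge1$ and comparing coefficients, we get

$$w^{2p+s}=Q(w)\sum_{\ell=0}^sH_{s-\ell}w^\ell+\sum_{j=1}^{2p}(-1)^{j-1}S_{s,j}\,w^{2p-j},\qquad S_{s,j}:=\sum_{\ell=0}^s(-1)^\ell H_{s-\ell}E_{j+\ell}. \tag{3.7}$$

The number $S_{s,j}$ is a Schur polynomial of hook shape, cf. [14, Section I.3]:

$$S_{s,j}=\sum_{a_1>\dots>a_j\le a_1'\le\dots\le a_s'}w_{a_1}\cdots w_{a_j}\,w_{a_1'}\cdots w_{a_s'}.$$

Indeed, both sides equal $E_j$ for $s=0$, and both satisfy $S_{s,j}+S_{s-1,j+1}=E_jH_s$. For the right-hand side this follows by splitting the terms of $E_jH_s$ according to whether $a_j\le a_1'$ or $a_j>a_1'$. In particular, $S_{s,j}$ consists of some of the terms of $E_jH_s$. Hence

$$|S_{s,j}|\le\binom{2p}j\binom{2p+s}s,\qquad\sum_{\ell=0}^s|H_\ell|\le\sum_{\ell=0}^s\binom{2p+\ell-1}{\ell}=\binom{2p+s}s.$$

Now put $w=\mathrm e^{\mathrm i\varphi}$, multiply (3.7) by $\mathrm e^{-\mathrm ip\varphi}b(\varphi)$ and take the mean over a period. The left-hand side gives $b_{-(p+s)}=\overline{b_{p+s}}$. Each of the two parts on the right contributes at most $\binom{2p+s}sB$ in modulus, the first by (3.6) and the second by the definition of $B$. ∎

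### 3.2 Samples on a half circle

We write $\mathbf e(\theta):=(\cos\theta,\sin\theta)$.

**Lemma 3.3** *Let $t$ be admissible, $k\ge2$ and $p:=k+\lfloor t^2/4\rfloor-1$. Let $M>p$ be an integer with*

$$\kappa:=\frac4{\eta(t)}\Big(\max_{j\in\mathbb N_0}\frac{(2t)^j}{j!}\Big)\sum_{s\ge2(M-p)}\frac{t^s}{s!}<1. \tag{3.8}$$

*If a real measure $\sigma$ supported on at most $k$ points of $\mathbb D$ satisfies $\widehat\sigma(t\,\mathbf e(\pi\ell/M))=0$ for $\ell=0,\dots,M-1$, then $\sigma=0$.*

**Proof:** Suppose that $\sigma=\sum_jc_j\delta_{z_j}\ne0$, and define $b$ by (3.3). By Lemma 3.1, it satisfies the assumptions of Lemma 3.2. The Jacobi–Anger expansion $\mathrm e^{-\mathrm ix\cos\theta}=\sum_n(-\mathrm i)^nJ_n(x)\mathrm e^{\mathrm in\theta}$ gives

$$\widehat\sigma(t\,\mathbf e(\theta))=\sum_{n\in\mathbb Z}(-\mathrm i)^nJ_n(t)\,b_n\,\mathrm e^{\mathrm in\theta}.$$

Since $\sigma$ is real, this function vanishes at all $2M$ points $\theta=\pi\ell/M$, $\ell=0,\dots,2M-1$. A discrete Fourier transform yields

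$$\sum_{n\equiv m\ (\mathrm{mod}\ 2M)}(-\mathrm i)^nJ_n(t)b_n=0\qquad\text{for all }m.$$

We solve these equations for $b_m$, $|m|\le p$, and obtain

$$B\le\sum_{|m|\le p}\ \sum_{\substack{n\equiv m\ (\mathrm{mod}\ 2M)\\ n\ne m}}\binom{2p}{p-|m|}\frac{|J_n(t)|}{|J_m(t)|}\,|b_n|. \tag{3.9}$$

Consider one term, and write $|m|=p-j$ and $|n|=p+s$. Then $0\le j\le p$ and $s\ge2(M-p)$. By (3.1), (3.2) and Lemma 3.2, the term is at most

$$\frac{2B}{\eta(t)}\Big(\frac t2\Big)^{j+s}\cdot\binom{2p}j\frac{(p-j)!}{p!}\cdot\binom{2p+s}s\frac{p!}{(p+s)!}.$$

Since $\frac{2p-a}{p-a}=2+\frac a{p-a}$ does not increase with $p$, we have

$$\binom{2p}j\frac{(p-j)!}{p!}=\frac1{j!}\prod_{a=0}^{j-1}\frac{2p-a}{p-a}\le\frac1{j!}\binom{2j}j\le\frac{4^j}{j!}.$$

Similarly,

$$\binom{2p+s}s\frac{p!}{(p+s)!}=\frac1{s!}\prod_{a=1}^s\frac{2p+a}{p+a}\le\frac{2^s}{s!}.$$

So the term is at most

$$\frac{2B}{\eta(t)}\,\frac{(2t)^j}{j!}\,\frac{t^s}{s!}.$$

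The integers $m$ with $|m|\le p$ are pairwise incongruent modulo $2M$. Hence each $n$ occurs at most once in (3.9), and each $s$ at most twice. It follows that $B\le\kappa B$, which contradicts $B>0$. ∎

We come to the main result.

**Theorem 3.4** *Let $N\ge1$ and $R>0$, and let $h>0$ satisfy $hR\le\frac12$. Let $\Phi\in C(\mathbb R^2)\cap L^1(\mathbb R^2)$ be real with $\widehat\Phi(\boldsymbol\omega)\ne0$ for $\|\boldsymbol\omega\|_2=h$. Then every $f\in\mathcal F_N(R)$ is uniquely determined within $\mathcal F_N(R)$ by the $2N$ Fourier samples*

$$\widehat f\Big(h\cos\frac{\pi\ell}{2N},\,h\sin\frac{\pi\ell}{2N}\Big),\qquad\ell=0,\dots,2N-1.$$

**Proof:** Let two functions in $\mathcal F_N(R)$ with measures $\mu$ and $\mu'$ have the same samples. Let $\sigma$ be the image of $\mu-\mu'$ under $\mathbf v\mapsto2h\mathbf v$. This is a real measure on at most $2N$ points of $\mathbb D$. By (2.1), $\widehat\sigma$ vanishes at $\frac12\mathbf e(\frac{\pi\ell}{2N})$ for $\ell=0,\dots,2N-1$.

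We apply Lemma 3.3 with $t=\frac12$ and $k=M=2N$. Then $p=2N-1$ and

$$\kappa\le\frac{64}{15}\sum_{s\ge2}\frac{2^{-s}}{s!}=\frac{64}{15}\Big(\sqrt{\mathrm e}-\frac32\Big)<0.64.$$

Thus $\sigma=0$ and $\mu=\mu'$. ∎

On a larger circle, a number of additional samples independent of $N$ is enough.

**Theorem 3.5** *For each $t_0>0$ there is an integer $K(t_0)\ge0$ with the following property. Let $hR\le t_0$, let $\widehat\Phi(\boldsymbol\omega)\ne0$ for $\|\boldsymbol\omega\|_2=h$, and let $M\ge2N+K(t_0)$. Then every $f\in\mathcal F_N(R)$ is uniquely determined within $\mathcal F_N(R)$ by the samples $\widehat f(h\,\mathbf e(\pi\ell/M))$, $\ell=0,\dots,M-1$.*

**Proof:** Fix an admissible $t\ge t_0$. There is an integer $a\ge1$, depending only on $t$, such that (3.8) holds whenever $M-p\ge a$. Put $K(t_0):=\lfloor t^2/4\rfloor-1+a$. Then the preceding proof applies with $k=2N$ and the map $\mathbf v\mapsto(h/t)\mathbf v$. ∎

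**Remarks 3.6**

1. Under the low-pass assumption of [17], $\widehat\Phi$ has no zero for $\|\boldsymbol\omega\|_2<T$. Theorem 3.4 then applies with every $h<\min\{T,1/(2R)\}$.
2. Some bound on $hR$ is necessary in Theorem 3.4. For $N=1$ and $\mathbf v=\frac\pi{2h}(1,1)$, the functions $\Phi(\cdot-\mathbf v)$ and $-\Phi(\cdot+\mathbf v)$ have the same samples at $(h,0)$ and $(0,h)$. So $\frac12$ cannot be replaced by a constant larger than $\pi/\sqrt2$.
3. Under the assumptions of Theorem 3.4, complex coefficients can be handled with $4N$ equidistant samples on the full circle. Indeed, $\widehat\mu(\boldsymbol\omega)$ and $\widehat\mu(-\boldsymbol\omega)$ give the transforms of the real measures $\operatorname{Re}\mu$ and $\operatorname{Im}\mu$ at $\boldsymbol\omega$.
4. Our sampling points do not lie on a lattice in general. The question raised in [8], whether $\mathcal O(N)$ Fourier coefficients on the torus suffice, is a different one.

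### 3.3 Optimality

Topological lower bounds are well known for general interpolation spaces in the plane, see Cohen and Handel [3]. For Fourier samples, the symmetry in (2.1) leads to a short argument that is sharp for every $N$. We use the Borsuk–Ulam theorem: every continuous odd map from the unit sphere of $\mathbb R^n$ to $\mathbb R^M$ with $M<n$ has a zero, see [15, Section 2.1].

**Theorem 3.7** *Let $d,N\ge1$ and $R>0$, and let $\boldsymbol\omega_1,\dots,\boldsymbol\omega_M\in\mathbb R^d$ with $M<dN$. Then there are two different functions in $\mathcal F_N^+(R)$, each with exactly $N$ terms, whose Fourier transforms agree at $\boldsymbol\omega_1,\dots,\boldsymbol\omega_M$. In particular, the number $2N$ in Theorem 3.4 is minimal among all predetermined sampling sets.*

**Proof:** Fix radii $0<r_1<\dots<r_N<R$. For a unit vector $\mathbf u=(\mathbf u_1,\dots,\mathbf u_N)\in(\mathbb R^d)^N$ put

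$$\mu_{\mathbf u}:=\sum_{j:\ \mathbf u_j\ne\mathbf 0}\|\mathbf u_j\|_2\ \delta_{r_j\mathbf u_j/\|\mathbf u_j\|_2}.$$

For fixed $\boldsymbol\omega$, the value $\widehat\mu_{\mathbf u}(\boldsymbol\omega)$ is continuous in $\mathbf u$, since the $j$-th term tends to zero with $\mathbf u_j$. Moreover, $\widehat\mu_{-\mathbf u}=\overline{\widehat\mu_{\mathbf u}}$. Hence

$$\mathbf u\mapsto\big(\operatorname{Im}\widehat\mu_{\mathbf u}(\boldsymbol\omega_\ell)\big)_{\ell=1}^M$$

is continuous and odd, and it has a zero $\mathbf u$. At this zero, $\widehat\mu_{\mathbf u}(\boldsymbol\omega_\ell)=\widehat\mu_{-\mathbf u}(\boldsymbol\omega_\ell)$ for all $\ell$.

The positive measures $\mu_{\mathbf u}$ and $\mu_{-\mathbf u}$ are non-zero and have equally many atoms. Their supports are disjoint because the radii are distinct. If they have fewer than $N$ atoms, we add the same further atoms to both. ∎

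### 3.4 A Prony iteration

Let $f$ have exactly $N$ terms, and put $\theta_\ell:=\pi\ell/(2N)$. For $m=0,\dots,2N-1$ and $z\in\mathbb C$ define

$$\psi_m(z):=\frac{m!}{4N}\Big(\frac{2\mathrm i}h\Big)^m\sum_{\ell=0}^{4N-1}\mathrm e^{\mathrm im\theta_\ell}\exp\Big(-\frac{\mathrm ih}2\big(z\mathrm e^{-\mathrm i\theta_\ell}+\bar z\mathrm e^{\mathrm i\theta_\ell}\big)\Big).$$

Let $\mathcal M_h(\mathbf c,\mathbf z):=\big(\sum_jc_j\psi_m(z_j)\big)_{m=0}^{2N-1}$. Denote the true parameters by $(\mathbf c^*,\mathbf z^*)$, where $z_j^*=v_{j,1}+\mathrm iv_{j,2}$. The second step of the following algorithm computes $\mathbf y=\mathcal M_h(\mathbf c^*,\mathbf z^*)$.

**Algorithm 3.8**

Input: *the radius $h$ and the $2N$ samples of Theorem 3.4.*

1. *Find $\widehat\mu(h\,\mathbf e(\theta_\ell))$, $\ell=0,\dots,4N-1$, from (2.1).*
2. *Compute $y_m:=\frac{m!}{4N}\big(\frac{2\mathrm i}h\big)^m\sum_{\ell=0}^{4N-1}\mathrm e^{\mathrm im\theta_\ell}\,\widehat\mu(h\,\mathbf e(\theta_\ell))$ for $m=0,\dots,2N-1$, and set $\boldsymbol\gamma^{(0)}:=\mathbf y$.*
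3. *For $r=0,1,\dots$, solve $\mathcal M(\mathbf c^{(r)},\mathbf z^{(r)})=\boldsymbol\gamma^{(r)}$ by the Prony method, and set $\boldsymbol\gamma^{(r+1)}:=\boldsymbol\gamma^{(r)}+\mathbf y-\mathcal M_h(\mathbf c^{(r)},\mathbf z^{(r)})$.*

Output: *approximations $(\mathbf c^{(r)},\mathbf z^{(r)})$ of the coefficients and shifts.*

**Theorem 3.9** *Let $\widehat\Phi(\mathbf 0)\ne0$, and let $f\in\mathcal F_N(R)$ have exactly $N$ terms. There are constants $h_0,C,C'>0$ depending on $f$, with $Ch_0^2<1$, such that for $0<h\le h_0$ Algorithm 3.8 is well defined and, after reordering,*

$$\|(\mathbf c^{(r)},\mathbf z^{(r)})-(\mathbf c^*,\mathbf z^*)\|_2\le C'(Ch^2)^{r+1}.$$

**Proof:** Expanding the exponential gives

$$\psi_m(z)=m!\sum_{\substack{a,b\ge0\\a-b\equiv m\ (\mathrm{mod}\ 4N)}}\Big(-\frac{\mathrm ih}2\Big)^{a+b-m}\frac{z^a\bar z^{\,b}}{a!\,b!}.$$

Since $m\le2N-1$, every pair other than $(a,b)=(m,0)$ satisfies $a+b\ge m+2$. Thus $\mathcal M_h-\mathcal M$ and its first real derivatives are $\mathcal O(h^2)$ on bounded sets.

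Let $\boldsymbol\gamma^*:=\mathcal M(\mathbf c^*,\mathbf z^*)$. Choose a closed ball $U$ centered at $\boldsymbol\gamma^*$ inside the domain of the local inverse $\mathcal P$ from Section 2. On $U$, step 3 applies the map

$$\boldsymbol\gamma\mapsto\mathbf y-(\mathcal M_h-\mathcal M)(\mathcal P(\boldsymbol\gamma)).$$

This map fixes $\boldsymbol\gamma^*$. For a suitable $C$ and all $h\le1$, it has Lipschitz constant at most $Ch^2$, and $\|\mathbf y-\boldsymbol\gamma^*\|_2\le Ch^2$. For small $h$, all iterates therefore stay in $U$ and satisfy $\|\boldsymbol\gamma^{(r)}-\boldsymbol\gamma^*\|_2\le(Ch^2)^{r+1}$. The claim follows because $\mathcal P$ is Lipschitz continuous on $U$. ∎

**Remark 3.10** We do not claim convergence of the iteration in the whole range $hR\le\frac12$ of Theorem 3.4. Also, the factors $m!\,(2/h)^m$ in step 2 amplify data errors, so the algorithm is not intended for noisy samples.

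## 4 Adaptive samples

Now let $d\ge2$, and assume that $\widehat\Phi(\boldsymbol\omega)\ne0$ for $\|\boldsymbol\omega\|_2<T$. In a *deterministic adaptive scheme*, each sampling point, the decision to stop and the output are functions of the values obtained so far. We fix $h>0$ with $hR<\pi$ and $Nh<T/2$.

We recover one coordinate after the other from samples on parallel lines, as in [4, 7, 8]. Sorting the projected points by the number of atoms above them is taken from [8, Section 3.3]. The saving comes from an additional observation. Above a projected point with a single atom, only one real number is unknown, so one complex sample can serve two such points.

### 4.1 Recovery of one further coordinate

**Lemma 4.1** *Let $m<s\le2m$ and $\xi_1<\dots<\xi_s$. For $I\subset\{1,\dots,s\}$ with $|I|=2m-s$, consider the real vector space*

$$W_I:=\{\mathbf a\in\mathbb C^s:\operatorname{Re}a_k=0\text{ for }k\notin I\}.$$

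*There are $\tau_1,\dots,\tau_m\in(0,T/2)$ such that the matrix $\mathbf A:=(\mathrm e^{-\mathrm i\tau_\ell\xi_k})_{\ell=1,\,k=1}^{m,\,s}$ maps every $W_I$ bijectively onto $\mathbb C^m$.*

**Proof:** Since $\dim_{\mathbb R}W_I=s+|I|=2m$, it suffices to obtain injectivity. Let $\mathbf p_k:=(\mathrm e^{-\mathrm i\tau_\ell\xi_k})_{\ell=1}^m$ and $\mathbf q_k:=(\mathrm e^{\mathrm i\tau_\ell\xi_k})_{\ell=1}^m$. Let $\Delta_I(\boldsymbol\tau)$ be the determinant of order $2m$ with the columns

$$\begin{pmatrix}\mathbf p_k\\-\mathbf q_k\end{pmatrix}\quad(k\notin I),\qquad\begin{pmatrix}\mathbf p_k\\\mathbf 0\end{pmatrix},\ \begin{pmatrix}\mathbf 0\\\mathbf q_k\end{pmatrix}\quad(k\in I).$$

Suppose that $\boldsymbol\tau$ is real, $\mathbf a\in W_I$ and $\mathbf{Aa}=\mathbf 0$. Then $\sum_ka_k\mathbf p_k=\mathbf 0$ and $\sum_k\bar a_k\mathbf q_k=\mathbf 0$, where $\bar a_k=-a_k$ for $k\notin I$. This is a linear relation between the columns. So $\Delta_I(\boldsymbol\tau)\ne0$ implies $\mathbf a=\mathbf 0$.

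The function $\Delta_I$ is entire on $\mathbb C^m$. By the Leibniz formula,

$$\Delta_I(\mathrm i\lambda,2\mathrm i\lambda,\dots,m\mathrm i\lambda)=\sum_{\alpha,\beta}\pm\exp\Big(\lambda\sum_{\ell=1}^m\ell\,(\xi_{\alpha(\ell)}-\xi_{\beta(\ell)})\Big).$$

The sum runs over all pairs of injections $\alpha,\beta:\{1,\dots,m\}\to\{1,\dots,s\}$ with images $I\cup U$ and $I\cup V$, where $U$ and $V$ split the complement of $I$ into two sets of size $s-m$.

The sum $\sum_\ell\ell\,\xi_{\alpha(\ell)}$ is maximal precisely when $U$ is the upper half of this complement and $\alpha$ is increasing. The sum $\sum_\ell\ell\,\xi_{\beta(\ell)}$ is minimal precisely when $V$ is the lower half and $\beta$ is decreasing. These two choices are compatible. Hence a single term dominates as $\lambda\to+\infty$, and $\Delta_I\not\equiv0$.

The non-zero entire function $\prod_I\Delta_I$ cannot vanish on all of $(0,T/2)^m$. ∎

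**Lemma 4.2** *Let $-R<\xi_1<\dots<\xi_s<R$ and $\rho_1,\dots,\rho_s>0$ be known. Let $\nu_1,\dots,\nu_s$ be unknown, finitely supported positive measures on $(-R,R)$ with total masses $\rho_1,\dots,\rho_s$. Suppose that they have $n'\le N$ atoms altogether, where only $N$ is known. Then all $\nu_k$ can be recovered from at most $\lceil N/2\rceil+1+n'-s$ adaptively chosen values of*

$$P(\tau,\omega):=\sum_{k=1}^s\widehat\nu_k(\omega)\,\mathrm e^{-\mathrm i\tau\xi_k},\qquad0\le\tau,\omega<T/2.$$

**Proof:** Let $m:=\lceil N/2\rceil$. We first find $\mathbf a:=(\widehat\nu_k(\varepsilon))_{k=1}^s$ for a suitable $\varepsilon\in(0,h]$, using at most $m+1$ values.

If $s\le m$, take $\varepsilon=h$. The values $P(\ell h,\varepsilon)$, $\ell=0,\dots,s-1$, give an invertible Vandermonde system for $\mathbf a$.

Otherwise we have $m<s\le2m$, and we choose $\mathbf A$ by Lemma 4.1. Let $L_I:\mathbb C^m\to W_I$ be the real-linear inverse of $\mathbf A|_{W_I}$. Choose $\varepsilon\in(0,h]$ such that

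$$\varepsilon R<\frac\pi2,\qquad\tan(\varepsilon R)\,\max_I\|L_I\mathbf A\|\le\frac12, \tag{4.1}$$

where $\|\cdot\|$ is the Euclidean operator norm on $\mathbb C^s$. This choice uses only known quantities. We then sample $\mathbf y:=(P(\tau_\ell,\varepsilon))_{\ell=1}^m=\mathbf{Aa}$.

The functions

$$g_k(x):=\Big(\rho_k^2-\min\{x^2,\rho_k^2\sin^2(\varepsilon R)\}\Big)^{1/2},\qquad x\in\mathbb R,$$

have Lipschitz constant $\tan(\varepsilon R)$. For $\mathbf w\in\mathbb C^s$, let $G_I(\mathbf w)\in\mathbb R^s$ have the entries $g_k(\operatorname{Im}w_k)$ for $k\notin I$, and $0$ for $k\in I$. By (4.1), the map

$$\mathbf w\mapsto L_I\big(\mathbf y-\mathbf A\,G_I(\mathbf w)\big) \tag{4.2}$$

is a contraction of $W_I$. Let $\mathbf w_I$ be its fixed point, and put $\mathbf a_I:=\mathbf w_I+G_I(\mathbf w_I)$.

We claim that $\mathbf a$ is one of the finitely many candidates $\mathbf a_I$. At most $n'-s\le2m-s$ of the measures $\nu_k$ have more than one atom, so some $I$ contains all their indices. For $k\notin I$ we have $a_k=\rho_k\mathrm e^{-\mathrm i\varepsilon x_k}$ with $|x_k|<R$, and therefore $\operatorname{Re}a_k=g_k(\operatorname{Im}a_k)$. Thus $\mathbf w:=\mathbf a-G_I(\mathbf a)$ lies in $W_I$. Since $\mathbf w$ and $\mathbf a$ have the same imaginary part, $G_I(\mathbf w)=G_I(\mathbf a)$. Hence $\mathbf w$ is the fixed point of (4.2), and $\mathbf a=\mathbf a_I$.

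Different candidates give different entire functions $\tau\mapsto\sum_k(\mathbf a_I)_k\,\mathrm e^{-\mathrm i\tau\xi_k}$. We choose $\tau_0\in(0,T/2)$ at which these functions take different values. The single further sample $P(\tau_0,\varepsilon)$ then identifies $\mathbf a$.

We continue with $r=2,3,\dots$. At the start of step $r$, the values $\widehat\nu_k(\ell\varepsilon)$, $\ell=0,\dots,r-1$, are known for all $k$. By Lemma 2.1, we can recognize and recover every $\nu_k$ with fewer than $r$ atoms. Let $s_r$ be the number of the remaining measures.

If $s_r=0$, we stop. Otherwise $r\le N$, and we sample $P(\ell h,r\varepsilon)$ for $\ell=0,\dots,s_r-1$. After subtracting the known terms, we have an invertible Vandermonde system for the $s_r$ missing values $\widehat\nu_k(r\varepsilon)$.

Since $s_r$ counts the measures with at least $r$ atoms, these steps use $\sum_{r\ge2}s_r=n'-s$ samples. ∎

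### 4.2 The number of adaptive samples

**Theorem 4.3** *Let $d\ge2$, $N\ge1$ and $R>0$. Let $\Phi\in C(\mathbb R^d)\cap L^1(\mathbb R^d)$ be real with $\widehat\Phi(\boldsymbol\omega)\ne0$ for $\|\boldsymbol\omega\|_2<T$. There is a deterministic adaptive scheme that recovers every $f\in\mathcal F_N^+(R)$ from at most*

$$N+(d-1)\Big\lceil\frac N2\Big\rceil+d$$

*Fourier samples. Every deterministic adaptive scheme that recovers all $f\in\mathcal F_N^+(R)$ uses at least $\lceil(d+1)N/2\rceil$ samples for some $f$.*

**Proof:** Let $\mu^{(q)}$ be the projection of $\mu$ onto the first $q$ coordinates, and let $n_q\le N$ be its number of atoms. We sample $\widehat\mu(\ell h,0,\dots,0)$ for $\ell=0,1,\dots$. By Lemma 2.1, we can stop after $n_1+1$ samples and know $\mu^{(1)}$.

Suppose that $\mu^{(q-1)}=\sum_{k=1}^s\rho_k\delta_{\mathbf x_k}$ is known, where $s=n_{q-1}$. Since $\mu$ is positive, no mass cancels under projection. Thus

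$$\mu^{(q)}=\sum_{k=1}^s\delta_{\mathbf x_k}\otimes\nu_k$$

with positive measures $\nu_k$ on $(-R,R)$ of mass $\rho_k$, which have $n_q$ atoms altogether.

Choose a unit vector $\mathbf u\in\mathbb R^{q-1}$ for which the numbers $\xi_k:=\mathbf u\cdot\mathbf x_k$ are distinct, and number them increasingly. Then $\widehat\mu(\tau\mathbf u,\omega,0,\dots,0)$ is the function $P(\tau,\omega)$ of Lemma 4.2, and all points used there have norm less than $T$. Hence we obtain $\mu^{(q)}$ from at most $\lceil N/2\rceil+1+n_q-n_{q-1}$ further samples. The total number is at most

$$n_1+1+\sum_{q=2}^d\Big(\Big\lceil\frac N2\Big\rceil+1+n_q-n_{q-1}\Big)=n_d+(d-1)\Big\lceil\frac N2\Big\rceil+d.$$

For the lower bound, we adapt the usual count of parameters. Fix $N$ disjoint open balls inside $\{\|\mathbf v\|_2<R\}$. Let $X_0\subset\mathbb R^{(d+1)N}$ be the open set of parameters with $c_j>0$ and $\mathbf v_j$ in the $j$-th ball. Different points of $X_0$ give different functions.

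Consider a scheme that always stops after at most $M$ samples. By adding unused samples, we may assume that it takes exactly $M$. Suppose that the first $\ell<M$ values are constant on a non-empty smooth submanifold $X_\ell\subset X_0$. Then the next sampling point is the same for all parameters in $X_\ell$, and the next value is a smooth map $X_\ell\to\mathbb R^2$.

Near a point of maximal rank, this map has constant rank. By the constant rank theorem, see [11, Chapter 4], it is constant on a non-empty submanifold $X_{\ell+1}\subset X_\ell$ of codimension at most $2$. The scheme gives the same output on all of $X_M$, so $X_M$ is a single point. Therefore $(d+1)N-2M\le0$. ∎

**Remarks 4.4**

1. For $d=2$, the scheme uses at most $\lceil3N/2\rceil+2$ samples, which is within two samples of the optimum. For $N\ge6$ this is less than $2N$. By Theorem 3.7, adaptivity then strictly reduces the number of samples needed for positive coefficients.
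2. The search over the sets $I$ in Lemma 4.2 may take exponential time. If $f$ has $N$ shifts with distinct first coordinates, then $s=N$ throughout and $|I|\le1$, so there are at most $N$ candidates for each coordinate.
3. Two questions remain open here. For coefficients of arbitrary sign in the plane, our results place the optimal number of adaptive samples between $\lceil3N/2\rceil$ and $2N$. For $d\ge3$, we do not know whether the lower bound $dN$ for predetermined samples is attained.
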